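\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Dimension-free screening and spectrum estimation\\ for kernel matrices of arbitrary point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the spectrum of a large kernel matrix from small matrices requires that most of the points can be ignored. We prove theorems of this kind for arbitrary point sets, with constants independent of the dimension. For a Mat\'ern kernel of smoothness $\nu<1$, such as the exponential kernel, we thin the observations with a random ball that keeps a point at distance $r$ with probability $O(e^{-r^2/R^2})$, and we retain the nearest observation, at distance $\ell$. The prediction variance then grows by an expected relative amount $O((\ell/R)^{2\min(\nu,1-\nu)})$. The constant depends only on $\nu$, and both the exponent and the range of $\nu$ are optimal. The same random ball reproduces the eigenvalue quantiles of every Mat\'ern matrix, and of every regularized Gaussian matrix, in relative error. For $\nu<1$ and any length scale, it follows that the fraction of eigenvalues above any threshold can be estimated from a few rescaled nearest-neighbor patches, whose size depends only on the accuracy and on the intrinsic dimension of the data.
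\end{abstract}

\section{Introduction}

\subsection*{Background}
Let $X\subseteq\R^D$ consist of $n$ points, and let $A=\kappa(X,X)$ be a kernel matrix with unit diagonal. To know how well $A$ can be compressed, one needs its small eigenvalues as well as its large ones. Sampling algorithms for general matrices estimate the eigenvalues to within $\epsilon n$ or $\epsilon\|A\|_F$ \cite{bhattacharjee,menand}. Since the average eigenvalue is $1$, this says little about most of the spectrum.

Lepilov \cite{lepilov} proposed to sandwich the eigenvalue quantiles of $A$ between the eigenvalues of small matrices formed from rescaled subsamples, at a cost independent of $n$. For independent uniform points and a quickly decaying kernel, his scheme approximately matches expected spectral moments. He asks for extensions to other distributions and other kernels. Matching moments, however, does not by itself control quantiles. The list $(21,10,10,0,0,0)$ has the same first three averaged moments as the roots of $t^3-20.5t^2+49.875t-27.5625$. All three roots are positive, as the signs at $0,1,10$ show. The fourth entry of the list is thus below every root, so a small perturbation with distinct entries contradicts the interlacing stated in \cite[Proposition~1]{lepilov}. We need a different reason for a small matrix to resemble a large one.

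In spatial statistics, such a reason is known as the \emph{screening effect}: once nearby values of a Gaussian field are observed, distant ones add little. It underlies Vecchia's approximation \cite{vecchia}. Stein \cite{stein02,stein11} proved asymptotic forms of it in fixed dimension, for lattices and for fixed configurations shrinking to a point. Sch\"afer, Sullivan and Owhadi \cite{sso} and Sch\"afer, Katzfuss and Owhadi \cite{sko} obtained exponential rates for Green's functions of elliptic operators, with constants depending on the dimension and on the homogeneity of the points. For arbitrary points and fractional Brownian fields, Pitt \cite{pitt} showed that the nearest observation alone is optimal up to a factor depending on $D$. Dependence on $D$ might seem unavoidable. L\'evy \cite{levy} found that Brownian motion indexed by Hilbert space is determined at a point by its distant values, so discarding everything beyond a fixed radius must fail in high dimension.

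\subsection*{Our contribution}
We show that the dependence on dimension disappears if distant points are thinned at a Gaussian rate. No assumption is made on how the points were generated.

Theorem~\ref{thm:screen} gives the screening effect for Mat\'ern kernels with $\nu<1$, at every prediction point, for every set of observations, in every dimension, and at the optimal rate. Theorem~\ref{thm:local} shows that submatrices cut out by the same thinning reproduce the whole spectrum in mean relative error. It covers all Mat\'ern kernels and, with regularization and a loss of $(\log n)^{1/4}$, the Gaussian kernel. Theorem~\ref{thm:alg} then attains the goal of \cite{lepilov} for $\nu<1$, up to a tolerance $\epsilon$ and given nearest-neighbor queries. It needs neither uniformity nor quick decay, and its matrix sizes are governed by the intrinsic dimension alone. We know of no earlier screening bound that is uniform over point sets and dimensions.

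Several ingredients are borrowed. Averaging over translates of a cutoff is the sliding method of Conlon, Lieb and Yau \cite{cly}. Our random ball comes from the Brown--Resnick process \cite{brown} and resembles those used in locality-sensitive hashing \cite{andoni}. Estimating a spectrum from neighborhoods of random vertices appears in \cite{cohen}. The key step, Proposition~\ref{prop:rescale}, compares prediction variances at different length scales. It starts from the argument behind the Oppenheim--Schur determinant inequality \cite[Section~7.8]{horn}.

Section~\ref{sec:theory} contains the results and their proofs. Section~\ref{sec:examples} gives examples showing what cannot be improved, and Section~\ref{sec:future} lists open questions.

We use the following notation. Point sets are finite, and a radial kernel is written as a function of $r=|x-y|$. The Mat\'ern kernel with smoothness $\nu>0$ and length scale $\rho>0$ is
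\[
\kappa(r)=\frac{1}{\Gamma(\nu)}\int_0^\infty e^{-tr^2/\rho^2}\,t^{-\nu-1}e^{-1/t}\,dt .
\]
For $\nu=1/2$ this is $e^{-2r/\rho}$. The Gaussian kernel is $e^{-r^2/\rho^2}$. Both give positive definite matrices. When $\nu<1$, we put
\[
\gamma=\min\Big(1,\frac{1-\nu}{\nu}\Big),\qquad \beta=2\nu\gamma=2\min(\nu,1-\nu).
\]
The letters $C,c$ denote positive constants that depend \emph{only on $\nu$}, and are absolute for the Gaussian kernel. The $j$th largest eigenvalue of $A$ is $\sigma_j(A)$, the entrywise product is $\circ$, and $\|\cdot\|_1$ is the trace norm. We write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel. If $K(r)=\int_0^\infty e^{-tr^2}f(t)\,dt$, we call $f$ the \emph{mixing density} of $K$. Multiplying kernels convolves their mixing densities, and $f\le f'$ implies $K\preceq K'$.

For a positive semidefinite kernel $K$ and $x\notin Y$, the \emph{prediction variance} is
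\[
v_K(x|Y)=\min\{a^TKa:\ a\in\R^{Y\cup\{x\}},\ a_x=1\},
\]
where $K$ also denotes the matrix on $Y\cup\{x\}$. It decreases with $Y$ and increases with $K$. It is the largest $v$ such that $K-ve_xe_x^T\succeq0$, and it equals the Schur complement of $K(Y,Y)$.

\section{Theoretical results}\label{sec:theory}

We first show that restricting to a random ball costs no more than multiplying the kernel by a taper. A taper is harmless when it is wider than the kernel. We then show that for $\nu<1$ the kernel may be narrowed almost to the spacing of the points.

\subsection{A random window}
Let $m=\lceil\nu\rceil+1$, and let $m=2$ for the Gaussian kernel. Take $g\sim N(0,I_D)$ and an independent $U>0$ with density $u^{2m}e^{-u}/(2m)!$. For $R>0$, the \emph{window} at $x$ is
\[
W_R(x)=\Big\{y\in\R^D:\ U+\frac{\sqrt8}{R}\langle g,y-x\rangle-\frac{4}{R^2}|y-x|^2>0\Big\}.
\]
This is a ball containing $x$. In high dimension it is large, and $x$ is near its boundary.

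\begin{proposition}\label{prop:window}
Let $r=|x-y|$.
\begin{enumerate}
\item[(a)] $\PP(y\in W_R(x))\le 2^{2m+1}e^{-r^2/R^2}$ and $\PP(y\notin W_R(x))\le 7r/R$.
\item[(b)] There are a measure $\Lambda$ on balls $W$ and functions $\chi_W\ge0$, positive exactly on $W$, such that $\chi_W(x)^2\Lambda(dW)$ is the law of $W_R(x)$ for every $x$. Moreover,
\[
\int\chi_W(x)\chi_W(y)\,\Lambda(dW)=E_R(r):=\E\,e^{-Tr^2/R^2},
\]
where $T$ has density proportional to $t^{-m-1}(t-1)^{-1/2}$ on $(1,\infty)$.
\item[(c)] For every positive semidefinite kernel $K$, we have $\E\,v_K(x|Y\cap W_R(x))\le v_{KE_R}(x|Y)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $y\in W_R(x)$ exactly when $U+Z>0$, where $Z\sim N(-4r^2/R^2,\,8r^2/R^2)$ is independent of $U$. For complex $\theta$,
\begin{equation}\label{eq:mgf}
\E\,e^{\theta Z}=\exp\big(4(\theta^2-\theta)r^2/R^2\big).
\end{equation}
Markov's inequality for $e^{(U+Z)/2}$ gives the first bound in (a). The density of $U$ is at most $1$, so $\PP(U\le -Z)\le\E|Z|\le7r/R$ when $r\le R$. This gives the second.

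For (b), put $x_0=x+Rg/\sqrt8$, $\omega=U+|g|^2/2$, and $\varphi(y)=\omega-4|y-x_0|^2/R^2$. Then $W_R(x)=\{\varphi>0\}$, $\varphi(x)=U$, and $\varphi(y)=U+Z$. The density of $(x_0,\omega)$ is $\varphi(x)_+^{2m}e^{-\omega}$ times a constant that does not depend on $x$. Let $\Lambda$ be that constant times $e^{-\omega}dx_0\,d\omega$, and let $\chi_W=\varphi_+^m$. With $\phi(u)=u_+^me^{-u/2}$, we obtain
\[
\int\chi_W(x)\chi_W(y)\,d\Lambda=\frac1{(2m)!}\,\E\,e^{Z/2}\!\int\phi(u)\phi(u+Z)\,du
=\frac{m!^2}{2\pi(2m)!}\int_\R\frac{\E\,e^{(1/2+\mathrm{i}\xi)Z}}{(1/4+\xi^2)^{m+1}}\,d\xi
\]
by Plancherel's theorem. By \eqref{eq:mgf}, the numerator is $e^{-(1+4\xi^2)r^2/R^2}$. Substitute $t=1+4\xi^2$, and note that the left side is $1$ at $r=0$.

For (c), let $a_x=1$. The vector $\chi_Wa$, with entries $\chi_W(y)a_y$, is supported in $W$. Hence
\[
a^T(KE_R)a=\int(\chi_Wa)^TK(\chi_Wa)\,d\Lambda\ge\int\chi_W(x)^2\,v_K(x|Y\cap W)\,d\Lambda.\qedhere
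\]
\end{proof}

In the proofs for Mat\'ern kernels we choose units in which $\rho=1$. For $z>0$, define the rescaled kernel
\[
\kappa_z(r)=z^{-2\nu}\kappa(zr),\qquad\text{with mixing density}\quad t^{-\nu-1}e^{-z^2/t}/\Gamma(\nu),
\]
and abbreviate $v_z=v_{\kappa_z}$. Note that $\kappa_z$ decreases with $z$ in the order $\preceq$.

\begin{proposition}\label{prop:taper}
Let $\nu>0$, $\rho=1$, and $zR\ge1$. Then $\kappa_zE_R\preceq\kappa_z+C(zR)^{-2}(\kappa_z-\kappa_{2z})$.
\end{proposition}
\begin{proof}
After a dilation, $z=1$ and $s:=R^{-2}\le1$. Let $P(t)=t^{-\nu-1}e^{-1/t}$ for $t>0$ and $P(t)=0$ otherwise. Since $1-e^{-3/t}\ge\frac12\min(1,1/t)$, it suffices to show that
\[
\E\,P(t-sT)\le P(t)\big(1+Cs\min(1,1/t)\big),\qquad t>0.
\]
For $t\le1/(\nu+1)$, this holds because $P$ is nondecreasing up to that point. For $1/(\nu+1)\le t\le4$, it holds because $P$ is Lipschitz, $P(t)\ge c$, and $\E T\le C$. Now let $t\ge4$. On the event $sT\le t/2$, we have $P(t-sT)\le P(t)(1+CsT/t)$. On $[t/2,\infty)$, the density of $sT$ is at most $Cs^{m+1/2}t^{-m-3/2}\le CsP(t)/t$. Since $\int P=\Gamma(\nu)$, the complementary event contributes at most $CsP(t)/t$.
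\end{proof}

\subsection{Changing the length scale}
The next proposition says that $\kappa_z$ gives nearly the same prediction variance as any wider kernel in the family, as long as that variance is small compared with $\kappa_z(0)=z^{-2\nu}$.

\begin{proposition}\label{prop:rescale}
Let $0<\nu<1$ and $0<z_0\le z$. For any $x\notin Y$, put $b=z^{2\nu}v_{z_0}(x|Y)$. Then
\[
1\le\frac{v_{z_0}(x|Y)}{v_z(x|Y)}\le1+C(b^\gamma+b).
\]
\end{proposition}
\begin{proof}
The first inequality follows from $\kappa_z\preceq\kappa_{z_0}$. For the second, we omit $(x|Y)$ from the notation. Recall that
\[
r^{2\nu}=\int_0^\infty(1-e^{-tr^2})\,p(t)\,dt,\qquad p(t)=\frac{\nu}{\Gamma(1-\nu)}\,t^{-\nu-1}.
\]
Let $N$ be the matrix with entries $-|y-y'|^{2\nu}$ on $Y\cup\{x\}$. By this formula, $N$ is positive semidefinite on vectors whose entries sum to zero. Define
\[
w=\inf\Big\{a^TNa:\ a_x=1,\ \sum_y a_y=0\Big\},
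\]
with $w=\infty$ if $Y$ is empty. For $c_1=\Gamma(1+\nu)/\Gamma(1-\nu)$, the kernel $c_1\kappa_{z_0}$ has mixing density $p(t)e^{-z_0^2/t}\le p(t)$. Therefore
\begin{equation}\label{eq:w}
c_1v_{z_0}\le w.
\end{equation}
We bound $v_z$ from below in terms of $w$ in four steps.

\emph{Step 1: powered exponential kernels.} Suppose $w<\infty$. The matrix $N-we_xe_x^T$ is still positive semidefinite on vectors summing to zero. By Schoenberg's theorem, the entrywise exponential of any positive multiple $\lambda$ of it is positive semidefinite. This exponential is the matrix of the kernel $e^{-\lambda r^{2\nu}}$ minus $(1-e^{-\lambda w})e_xe_x^T$. Hence
\begin{equation}\label{eq:opp}
v_{\exp(-\lambda r^{2\nu})}\ge1-e^{-\lambda w},\qquad\lambda>0.
\end{equation}
This also holds when $Y$ is empty.

\emph{Step 2: a mixture of them.} Let $\psi(u)=u^{1+\gamma}(1+u)^{-\gamma}$ and $h(u)=u-\psi(u)$. The function
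\[
\psi''(u)=\gamma(1+\gamma)\,u^{\gamma-1}(1+u)^{-\gamma-2}
\]
is completely monotone because $\gamma\le1$, and $h$ increases from $0$ to $\gamma$. By Bernstein's theorem, $\gamma-h(u)=\int e^{-\lambda u}\mu(d\lambda)$ for a positive measure $\mu$ of mass $\gamma$ on $(0,\infty)$. Define the kernel $H(r)=\gamma-h(r^{2\nu})$. A minimum of integrals is at least the integral of the minima, so \eqref{eq:opp} gives
\begin{equation}\label{eq:H}
v_H\ge\int(1-e^{-\lambda w})\,\mu(d\lambda)=h(w).
\end{equation}

\emph{Step 3: the mixing density of $H$.} We claim that $H$ has a mixing density $f\ge0$ with
\begin{equation}\label{eq:f}
\int f\le1,\qquad f(t)\le p(t)\big(1-c_0\min(1,1/t)\big)
\end{equation}
for some $c_0\in(0,1)$ depending only on $\nu$. The function $\Psi(\zeta)=\psi(\zeta^\nu)$ is analytic off $(-\infty,0]$ and extends continuously to this cut from above. For $0<\arg\zeta\le\pi$,
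\begin{equation}\label{eq:arg}
\arg\Psi(\zeta)=\nu(1+\gamma)\arg\zeta-\gamma\arg(1+\zeta^\nu).
\end{equation}
Since $0<\arg(1+\zeta^\nu)<\nu\arg\zeta$ and $\nu(1+\gamma)\le1$, this lies in $(\nu\arg\zeta,\pi)$. Thus $\Psi$ preserves the upper half-plane and is positive on $(0,\infty)$. Also $\Psi(0)=0$ and $\Psi(\zeta)=o(\zeta)$ at infinity. The representation of complete Bernstein functions \cite[Theorem~6.2 and Corollary~6.3]{ssv} then states that, for $\zeta>0$,
\[
\Psi(\zeta)=\int_0^\infty(1-e^{-t\zeta})\,q(t)\,dt,\qquad q(t)=\frac1\pi\int_0^\infty e^{-t\xi}\operatorname{Im}\Psi(-\xi+\mathrm{i}0)\,d\xi .
\]
Take $\zeta=-\xi+\mathrm{i}0$. If $\xi\le1$, then $|\Psi|\ge c\xi^{\nu(1+\gamma)}\ge c\xi$ and $\arg(1+\zeta^\nu)\ge c\xi^\nu$. If $\xi\ge1$, then $|\Psi|\ge c\xi^\nu$ and $\arg(1+\zeta^\nu)\ge c$. By \eqref{eq:arg}, $\operatorname{Im}\Psi\ge c\,\xi^\nu\min(1,\xi)$ in both cases. Integrating over $1/t\le\xi\le2/t$ gives $q(t)\ge c_0p(t)\min(1,1/t)$.

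Now $H$ is completely monotone in $r^2$ and vanishes at infinity. Hence $H(r)=\int e^{-tr^2}F(dt)$ for a positive measure $F$ of mass $\gamma$ on $(0,\infty)$. The identity $r^{2\nu}=(\gamma-H(r))+\Psi(r^2)$ and uniqueness of L\'evy measures give $F(dt)=(p-q)(t)\,dt$. This proves \eqref{eq:f}.

\emph{Step 4: comparison with a Mat\'ern kernel.} Let $f_s$ be the convolution of $f$ with the uniform density on $[s,2s]$. We claim that, for a small enough $s$ depending only on $\nu$,
\begin{equation}\label{eq:fs}
f_s(t)\le p(t)e^{-s/t},\qquad t>0.
\end{equation}
Put $L=9/c_0$ and take $s\le1/L$. For $t\le s$, we have $f_s(t)=0$. For $s\le t\le Ls$, we have $f_s(t)\le1/s\le p(Ls)/e$ once $s$ is small. For $t\ge Ls$, \eqref{eq:f} gives
\[
f_s(t)\le p(t-2s)\big(1-c_0\min(1,1/t)\big)\le p(t)\exp\big(8s/t-c_0\min(1,1/t)\big),
\]
and $9s/t\le c_0\min(1,1/t)$. This proves \eqref{eq:fs}.

The proposition is invariant under dilating the points and dividing $z_0,z$ by the same factor. We may therefore assume $z^2=s$. Then \eqref{eq:fs} says that $HH'\preceq c_1\kappa_z$ for a positive semidefinite kernel $H'$ with unit diagonal. The Schur product theorem, applied to $H-v_He_xe_x^T$ and $H'$, shows that $v_{HH'}\ge v_H$. With \eqref{eq:H} and \eqref{eq:w}, we get
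\[
c_1v_z\ge h(w)\ge h(c_1v_{z_0}).
\]
Finally, $h(u)/u=1-(u/(1+u))^\gamma$. So $u/h(u)\le1+Cu^\gamma$ for $u\le1$, while $u/h(u)\le u/h(1)$ for $u\ge1$. Take $u=c_1v_{z_0}=c_1s^{-\nu}b$.
\end{proof}

\subsection{Screening}

\begin{theorem}\label{thm:screen}
Let $\kappa$ be a Mat\'ern kernel with $0<\nu<1$ and any length scale. Let $Y\subseteq\R^D$ be nonempty, let $x\notin Y$, and let $y_1\in Y$ be a point nearest to $x$, at distance $\ell$. For $R\ge\ell$, put $Y'=(Y\cap W_R(x))\cup\{y_1\}$. Then
\[
v_\kappa(x|Y)\le\E\,v_\kappa(x|Y')\le\Big(1+C\,(\ell/R)^{2\min(\nu,1-\nu)}\Big)\,v_\kappa(x|Y),
\]
where $C$ depends only on $\nu$.
\end{theorem}
\begin{proof}
The first inequality holds because $Y'\subseteq Y$. For any $z>0$ and any set $S$ containing $y_1$, the trial vectors $e_x$ and $e_x-e_{y_1}$ give
\begin{equation}\label{eq:trial}
v_z(x|S)\le\min(z^{-2\nu},\,C\ell^{2\nu}).
\end{equation}
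Take $z=\max(1,1/R)$, and let $a$ attain $v_z(x|Y)$. Since $a^T\kappa_{2z}a\ge v_{2z}(x|Y)$, Propositions~\ref{prop:window}(c) and~\ref{prop:taper} give
\[
\E\,v_z(x|Y')\le a^T(\kappa_zE_R)a\le v_z(x|Y)+C(zR)^{-2}\big(v_z(x|Y)-v_{2z}(x|Y)\big).
\]
By Proposition~\ref{prop:rescale} and \eqref{eq:trial}, the last difference is at most $C(z\ell)^\beta v_z(x|Y)$. As $zR\ge1$ and $\beta\le2$, we conclude that
\[
\E\,v_z(x|Y')\le\big(1+C(\ell/R)^\beta\big)\,v_1(x|Y).
\]
If $z=1$, we are done. Otherwise $z=1/R$, and Proposition~\ref{prop:rescale} with \eqref{eq:trial} gives $v_1(x|Y')\le(1+C(\ell/R)^\beta)\,v_z(x|Y')$ for every outcome of the window.
\end{proof}

We measure intrinsic dimension as follows. The set $X$ has \emph{doubling dimension} at most $d\ge1$ if, for every closed ball centered in $X$, the points of $X$ in it can be covered by $2^d$ such balls of half the radius. One may always take $d=O(D)$. Suppose $Y\subseteq X$ has at most $M$ points in each ball of radius $r_0$. Then it has at most $M(2r/r_0)^d$ points within distance $r\ge r_0$ of any $x\in X$. So, for $R\ge r_0$,
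\begin{equation}\label{eq:pack}
\sum_{y\in Y}e^{-|x-y|^2/R^2}=\int_0^\infty\#\{y\in Y:|x-y|\le R\sqrt t\}\,e^{-t}dt\le M\big(C\sqrt d\,R/r_0\big)^d .
\end{equation}

\begin{corollary}\label{cor:vecchia}
Let $\kappa$ be a Mat\'ern kernel with $\nu<1$.
\begin{enumerate}
\item[(a)] The bound of Theorem~\ref{thm:screen} holds for some deterministic $Y'\subseteq Y$ with at most $1+128\sum_{y\in Y}e^{-|x-y|^2/R^2}$ points, all within distance $CR\sqrt{\min(D,\log(2|Y|))}$ of $x$.
\item[(b)] Let $X$ have doubling dimension at most $d$, and let $0<\epsilon<1$. In farthest-point order, there is a triangular matrix $L$ with at most $(C\sqrt d\,\epsilon^{-1/\beta})^d$ nonzero entries per column such that the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}\big(N(0,A)\,\|\,N(0,(LL^T)^{-1})\big)\le\epsilon n .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the excess variance is nonnegative. By Markov's inequality, it and $|Y\cap W_R(x)|$ each exceed four times their mean with probability at most $1/4$. The window lies within distance $R(|g|+\sqrt U)$ of $x$. This fact, or a union bound using Proposition~\ref{prop:window}(a), shows that the distance condition also fails with probability at most $1/4$. Some outcome therefore has all three properties.

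For (b), order $X$ so that each $x_i$ maximizes the distance $\ell_i$ to its predecessors. These predecessors are then $\ell_i$-separated. Apply (a) to them with $R=C\epsilon^{-1/\beta}\ell_i$, and bound $|Y'|$ by \eqref{eq:pack} with $r_0=\ell_i/3$ and $M=1$. Let $V_i$ and $V_i'$ be the prediction variances given all predecessors and given $Y'$. Let $a_i$ attain $V_i'$, and let $L$ have columns $a_i/\sqrt{V_i'}$. Then $\tr(L^TAL)=n$ and $\det(L^TAL)=\prod_iV_i/V_i'$. The divergence is therefore $\frac12\sum_i\log(V_i'/V_i)\le\epsilon n$.
\end{proof}

\subsection{Eigenvalue quantiles from small matrices}
Choose $x\in X$ uniformly, put $S=X\cap W_R(x)$, and form $B=\kappa(S,S)$. Let $b_l$ be orthonormal eigenvectors of $B$. Define the random number $\zeta_R$ to be $\sigma_l(B)$ with probability $b_l(x)^2$. By Proposition~\ref{prop:window}(a), the expected size of $B$ is at most $\frac Cn\sum_{x,y\in X}e^{-|x-y|^2/R^2}$.

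\begin{theorem}\label{thm:local}
Let $X\subseteq\R^D$ be any set of $n\ge2$ points, and let $A=\kappa(X,X)$. One can couple $\zeta_R$ with a uniform index $j\in\{1,\ldots,n\}$ so that the following hold.
\begin{enumerate}
\item[(a)] For a Mat\'ern kernel with any $\nu>0$, and for $R\ge\rho$,
\[
\E\,\Big|\log\frac{\zeta_R}{\sigma_j(A)}\Big|\le C\,\frac\rho R .
\]
\item[(b)] For the Gaussian kernel, for $\tau>0$, and for $R\ge R_0:=\rho\,\tau^{-1/2}(\log n)^{1/4}$,
\[
\E\,\Big|\log\frac{\zeta_R+\tau}{\sigma_j(A)+\tau}\Big|\le C\,\frac{R_0}R .
\]
\end{enumerate}
\end{theorem}

The monotone coupling is optimal on the line, so these bounds compare the quantiles of $\zeta_R$ with those of the spectrum. Part (a) holds however ill-conditioned $A$ is. For part (b) we need the following estimate. Up to the constant, it also follows from the analyticity of such semigroups on Schatten classes \cite{kriegler}. We give a direct proof.

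\begin{proposition}\label{prop:gauss}
Let $G_t=(e^{-t|x-y|^2})_{x,y\in X}$. Then $\|\frac{d}{dt}G_t\|_1\le n\sqrt{2\log n}/t$ for $t>0$.
\end{proposition}
\begin{proof}
Put $P_s=G_s/n$, and let $X_i$ be the diagonal matrix of $i$th coordinates. Then $\dot P_s=-\sum_i[X_i,[X_i,P_s]]$. The entropy $-\tr(P_s\log P_s)$ is $0$ at $s=0$ and never exceeds $\log n$. So its derivative is at most $2(\log n)/t$ at some $s\in(0,t/2)$. Work in an eigenbasis of $P_s$, with eigenvalues $p_j$. Since the logarithmic mean is at most the arithmetic mean,
\[
\frac{2\log n}{t}\ge\sum_{i,j,l}(X_i)_{jl}^2(p_j-p_l)(\log p_j-\log p_l)\ge\sum_{i,j,l}\frac{2\,[X_i,P_s]_{jl}^2}{p_j+p_l}.
\]
Let $Q$ be symmetric with $\|Q\|\le1$, and put $Q'=Q\circ G_{t-s}$. Let $V$ be the diagonal unitary matrix with entries $\exp(\mathrm{i}\sqrt{2(t-s)}\langle g,x\rangle)$. Then $\E[g_iVQV^*]=\mathrm{i}\sqrt{2(t-s)}\,[X_i,Q']$. Bessel's inequality gives $\sum_i|[X_i,Q']b|^2\le1/t$ for every unit vector $b$. As $[X_i,Q']$ is antisymmetric,
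\[
\sum_{i,j,l}\frac{p_j+p_l}{2}\,[X_i,Q']_{jl}^2\le\frac1t .
\]
Finally, $\tr(Q\dot P_t)=\tr(Q'\dot P_s)=-\sum_{i,j,l}[X_i,Q']_{jl}[X_i,P_s]_{jl}$. Apply Cauchy--Schwarz and maximize over $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $A'=A\circ E_R$, with orthonormal eigenvectors $a_j$. For each ball $W$, let $b_l$ be the eigenvectors of the submatrix $B$ on $S=X\cap W$, extended by zero. Give the triple $(j,W,l)$ the law
\[
\frac1n\langle b_l,\chi_Wa_j\rangle^2\,\Lambda(dW),
\]
and set $\zeta=\sigma_l(B)$. Summing over $l$ and integrating over $W$ shows that $j$ is uniform. Summing over $j$ gives $\frac1n\sum_x\chi_W(x)^2b_l(x)^2\Lambda(dW)$, so $\zeta$ has the law of $\zeta_R$. Moreover,
\[
\E[\zeta\mid j]=\int(\chi_Wa_j)^TA(\chi_Wa_j)\,d\Lambda=\sigma_j(A').
\]
For $t\ge0$, the Schur complement formula gives $(B+tI)^{-1}\preceq((A+tI)^{-1})_{SS}$. Using $\log u=\int_0^\infty(\frac1{1+t}-\frac1{u+t})\,dt$, we get $(\log B)_{xx}\ge(\log A)_{xx}$ for $x\in S$. Hence $\E\log\zeta\ge\frac1n\log\det A$.

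The ratio $q=\zeta/\sigma_j(A')$ thus satisfies $\E q=1$ and
\begin{equation}\label{eq:gap}
0\le-\E\log q\le\frac1n\sum_j\log\frac{\sigma_j(A')}{\sigma_j(A)}\le\Delta:=\frac1n\sum_j\Big|\log\frac{\sigma_j(A')}{\sigma_j(A)}\Big|.
\end{equation}
Pinsker's inequality gives $\E|\log q|\le-\E\log q+\E|q-1|\le\Delta+\sqrt{2\Delta}$. Therefore
\[
\E|\log(\zeta/\sigma_j(A))|\le2\Delta+\sqrt{2\Delta}.
\]

In case (a), Proposition~\ref{prop:taper} gives $A'\preceq(1+\eta)A$ with $\eta=C\rho^2/R^2$. The numbers $\log(\sigma_j(A')/\sigma_j(A))$ are at most $\eta$, and by \eqref{eq:gap} their mean is nonnegative. So $\Delta\le2\eta$.

In case (b), apply the same argument to $A+\tau I$. This shifts $A'$ and $B$ by $\tau I$ and leaves the coupling unchanged. We have $A'=\E\,G_{\rho^{-2}+TR^{-2}}$. The inequality $\sum_j|\sigma_j(A')-\sigma_j(A)|\le\|A'-A\|_1$ and Proposition~\ref{prop:gauss} give
\[
\Delta\le\frac{\|A'-A\|_1}{n\tau}\le\frac{\sqrt{2\log n}\,\rho^2\,\E T}{\tau R^2}\le C\frac{R_0^2}{R^2}.\qedhere
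\]
\end{proof}

If the kernel does not decay quickly, a window with $R\ge\rho$ may contain all of $X$. For $\nu<1$, this can be avoided by first dilating the points, because the small eigenvalues obey a scaling law on every point set.

\begin{proposition}\label{prop:eigscale}
Let $\nu<1$, $z\ge1$, and $A_z=z^{-2\nu}\kappa(zX,zX)$. Then $A_z\preceq A$, and for $0<\tau\le z^{-2\nu}$,
\[
\frac1n\sum_{j=1}^n\log\frac{1+\tau/\sigma_j(A_z)}{1+\tau/\sigma_j(A)}\le C(z^{2\nu}\tau)^\gamma .
\]
\end{proposition}
\begin{proof}
We already know that $\kappa_z\preceq\kappa$. Put $b_0=z^{2\nu}\tau\le1$. The number $b=z^{2\nu}v_1$ satisfies $b^\gamma+b\le2b_0^\gamma(1+v_1/\tau)$. So Proposition~\ref{prop:rescale} gives, for every point and every conditioning set,
\begin{equation}\label{eq:recip}
\tau/v_z\le(1+\eta)\,\tau/v_1+\eta,\qquad\eta=Cb_0^\gamma .
\end{equation}
Order $X$. For $x\in S\subseteq X$, let $Y(x,S)$ consist of $X\setminus S$ together with the predecessors of $x$. Jacobi's identity for principal minors gives
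\[
\det(A^{-1})_{SS}=\frac{\det A_{X\setminus S,X\setminus S}}{\det A}=\prod_{x\in S}\frac1{v_1(x|Y(x,S))},
\]
and likewise for $A_z$. Insert \eqref{eq:recip} and expand the product. If $x\in S'\subseteq S$, then $Y(x,S)\subseteq Y(x,S')$, so $1/v_1(x|Y(x,S))\le1/v_1(x|Y(x,S'))$. Hence
\[
\tau^{|S|}\det(A_z^{-1})_{SS}\le\sum_{S'\subseteq S}\eta^{|S|-|S'|}\big((1+\eta)\tau\big)^{|S'|}\det(A^{-1})_{S'S'} .
\]
Summing over $S$ gives $\det(I+\tau A_z^{-1})\le(1+\eta)^n\det(I+\tau A^{-1})$.
\end{proof}

\subsection{The estimator}
Let $\nu<1$, and let $\mathcal N(\tau)=\frac1n\#\{j:\sigma_j(A)>\tau\}$ be the normalized numerical rank at threshold $\tau$. Given $0<\epsilon<1$, put $\delta=\epsilon^{2/\gamma}$ and $R=\rho/\epsilon^2$. One trial is as follows:
\begin{enumerate}
\item choose $x\in X$ uniformly, and let $P$ be the $k$ points of $X$ nearest to $x$, including $x$ (all of $X$ if $k\ge n$);
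\item for each threshold $\tau$ of interest, put $z=\max(1,(\delta/\tau)^{1/(2\nu)})$, $S=zP\cap W_R(zx)$, and $B=\kappa(S,S)$;
\item record the sum of $b_l(zx)^2$ over the eigenvectors of $B$ with $\sigma_l(B)>z^{2\nu}\tau$.
\end{enumerate}
Let $\widehat{\mathcal N}(\tau)$ be the average record over $J$ independent trials.

\begin{theorem}\label{thm:alg}
Let $\kappa$ be a Mat\'ern kernel with $\nu<1$ and any length scale. Let $X$ have doubling dimension at most $d$, let $\mathcal T\subseteq(0,\infty)$ be finite, and let $0<\alpha<1$. If
\[
k\ge(2d/\epsilon)^{Cd}\qquad\text{and}\qquad J\ge\epsilon^{-2}\log(2|\mathcal T|/\alpha),
\]
then with probability at least $1-\alpha$,
\[
\mathcal N(e^{\epsilon}\tau)-C\epsilon\le\widehat{\mathcal N}(\tau)\le\mathcal N(e^{-\epsilon}\tau)+C\epsilon\qquad\text{for all }\tau\in\mathcal T.
\]
\end{theorem}
\begin{proof}
The records lie in $[0,1]$. By Hoeffding's inequality, it suffices to prove the bounds for their mean at a fixed $\tau$.

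Let $\mathcal N_z$ be the normalized numerical rank of $A_z$. We have $\mathcal N_z\le\mathcal N$ and
\[
\mathcal N(e^\epsilon\tau)\le\mathcal N_z(e^{\epsilon/2}\tau)+C\epsilon .
\]
This is clear if $z=1$. If $z>1$, the average in Proposition~\ref{prop:eigscale} is at most $C\epsilon^2$. Its terms are nonnegative, and each $j$ with $\sigma_j(A)>e^\epsilon\tau$ and $\sigma_j(A_z)\le e^{\epsilon/2}\tau$ gives a term of at least $c\epsilon$. Replacing $X$ by $zX$ and $\tau$ by $z^{2\nu}\tau$, we may thus assume that $z=1$ and $\tau\ge\delta$, provided we prove the bounds with $e^{\pm\epsilon/2}$.

If $P$ were all of $X$, the mean record would be $\PP(\zeta_R>\tau)$. The bounds would then follow from Theorem~\ref{thm:local}(a) and Markov's inequality. It remains to show that using $k$ neighbors changes the mean by at most $C\epsilon$. Put $M=\lceil1/\epsilon\rceil<k$ and $r_0=\rho(\epsilon\delta)^{1/(2\nu)}$. Call $x$ \emph{crowded} if at least $M$ other points lie within $2r_0$ of it.

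Suppose $x$ is crowded, and let $y_1,\ldots,y_M\in P$ be its nearest neighbors. They all lie in the window except with probability $14Mr_0/R\le C\epsilon$. If they do, $a=e_x-\frac1M\sum_ie_{y_i}$ satisfies
\[
a^TBa\le2(1-\kappa(2r_0))\le C\epsilon\tau
\]
by convexity. Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue above $\tau$. The record is $|\Pi e_x|^2\le2a^TBa/\tau+2/M\le C\epsilon$. This holds whether we use $k$ neighbors or all of $X$.

A ball of radius $r_0$ contains at most $M$ uncrowded points. Put $\Sigma(x)=\sum_{y\in X}e^{-|x-y|^2/(2R^2)}$. Exchanging the order of summation and using \eqref{eq:pack},
\[
\sum_{x\text{ uncrowded}}\Sigma(x)\le nk_0,\qquad k_0=M(C\sqrt d\,R/r_0)^d .
\]
So all but $\epsilon n$ uncrowded points have $\Sigma(x)\le k_0/\epsilon$. Each $y\notin P$ satisfies $e^{-|x-y|^2/(2R^2)}\le\Sigma(x)/k$. By Proposition~\ref{prop:window}(a), the window meets $X\setminus P$ with probability at most $32\Sigma(x)^2/k$. For these points this is at most $32\epsilon$ when $k\ge k_0^2/\epsilon^3$, which our hypothesis ensures. If the window misses $X\setminus P$, the two records coincide.
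\end{proof}

To recover all quantiles above $\tau_{\min}$, take $\mathcal T$ to be a geometric grid of ratio $e^\epsilon$ from $\tau_{\min}$ to $1/\epsilon$. At most $\epsilon n$ eigenvalues lie above this range. The quantiles are then determined to within a factor $1+O(\epsilon)$ and an index shift $O(\epsilon n)$. The method uses $J$ nearest-neighbor queries and $J|\mathcal T|$ eigendecompositions of size at most $k$. A query does not involve the kernel, and without a search structure it takes one pass through the data.

\section{Examples}\label{sec:examples}

\begin{example}[The exponent and the range of $\nu$ are optimal]\label{ex:three}
Take $D=1$, $x=0$, and $Y=\{-\ell,r\}$ with $r\ge\ell$, and let $\rho\to\infty$. The function $1-\kappa$ is regularly varying at $0$ with index $2\theta$, where $\theta=\min(\nu,1)$. For a field $\Phi$ with covariance $\kappa$, the correlation of $\Phi(0)-\Phi(-\ell)$ and $\Phi(r)-\Phi(-\ell)$ therefore tends to
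\[
\varrho=\frac{\ell^{2\theta}+(r+\ell)^{2\theta}-r^{2\theta}}{2\ell^\theta(r+\ell)^\theta}.
\]
Also $v_\kappa(0|\{-\ell\})=1-\kappa(\ell)^2$ is asymptotic to the variance of the first increment. Regressing the first increment on the second gives
\[
\liminf_{\rho\to\infty}\frac{v_\kappa(0|\{-\ell\})}{v_\kappa(0|Y)}\ge\frac1{1-\varrho^2}.
\]
If $\nu<1$, then $\varrho\ge c\max((\ell/r)^\nu,(\ell/r)^{1-\nu})$. Any rule that omits the point $r=3R$ with probability at least $1/2$, as our window does, thus loses a relative amount $c(\ell/R)^\beta$. This matches Theorem~\ref{thm:screen}. If $\nu\ge1$, then $\varrho=1$, and the loss is unbounded for every fixed $R/\ell$.
\end{example}

\begin{example}[A ball centered at $x$ does not suffice]
This is a finite form of L\'evy's phenomenon. Let $f$ be the mixing density of a Mat\'ern kernel, and fix any $r>\ell$. Take $x=0$ and orthonormal vectors $e_{j,i}$ for $j\le J$ and $i\le M$. Let $Y$ consist of one point at distance $\ell$ and the points $r\sqrt j\,e_{j,i}$. Give weight $0$ to the former and weights $(-1)^j\binom Jj/M$ to the latter. Then
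\[
\limsup_{M\to\infty}v_\kappa(x|Y)\le\int_0^\infty(1-e^{-tr^2})^{2J}f(t)\,dt,
\]
which tends to $0$ as $J\to\infty$. The observations at distance less than $r$ give the fixed variance $1-\kappa(\ell)^2$. So no deterministic radius works in all dimensions.
\end{example}

\begin{example}[The Gaussian kernel needs a growing window]\label{ex:cube}
Let $X=\{0,h\}^D$ with $e^{-h^2/\rho^2}=D^{-1/2}$, so that $n=2^D$. The Gaussian matrix $A$ is a tensor power. For uniform $j$, the variable $\log\sigma_j(A)$ is a sum of $D$ independent copies of $\log(1\pm D^{-1/2})$, and it converges in law to $N(-1/2,1)$. On the other hand, Proposition~\ref{prop:window}(a) gives
\[
\E(\zeta_R-1)^2=\E\sum_{y\in S\setminus\{x\}}A_{xy}^2\le32\Big(\big(1+D^{-1-\rho^2/(2R^2)}\big)^D-1\Big).
\]
This tends to $0$ if $R^2/\rho^2=o(\log D)$. Hence, for fixed $\tau$, the factor $(\log n)^{1/4}$ in Theorem~\ref{thm:local}(b) cannot be replaced by $o(\sqrt{\log\log n})$.
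\end{example}

\section{Conclusion and future work}\label{sec:future}
For Mat\'ern kernels with $\nu<1$, prediction variances and eigenvalue quantiles can be recovered from a thinned neighborhood on every point set, with errors that do not depend on the dimension. Three limitations remain.

First, our window for the Gaussian kernel may be larger than necessary. The correct growth of $R/\rho$ lies between $\sqrt{\log\log n}$ and $(\log n)^{1/4}$, and we have not determined the correct dependence on $\tau$.

Second, for $\nu\ge1$ we localize only at the length scale of the kernel. By Example~\ref{ex:three}, screening at the spacing of the points would require a geometric hypothesis. It would be useful to find one that gives dimension-free constants.

Finally, Theorem~\ref{thm:alg} allows an index shift of order $\epsilon n$, so it does not resolve the few largest eigenvalues. Its bound on $k$ has not been optimized, and we have not tested the estimator numerically.

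\end{document}
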